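# Is Posterior Sampling Lazy? Edge Evaluation Bounds for Anytime Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy search is meant to keep the cost of collision checking low even on dense roadmaps. If edges are independently free with probability at least a constant, LazySP with forward evaluation certifies a shortest path on $n$ vertices after $O(n)$ expected checks, however many edges there are. We ask whether Posterior Sampling for Motion Planning (PSMP) keeps this guarantee, and show that it does not. With its FailFast validator, PSMP can make $\Omega(n^2)$ checks without finding any feasible path. No other validator restores linearity: on one family of roadmaps, every validator needs $\Omega(n\log n/\log\log n)$ checks before the shortest path is emitted. We also show that FailFast can drive LazySP to $n^{2-o(1)}$ checks on unweighted graphs, and Bisection to $n^{3/2-o(1)}$. This disproves a conjecture of Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa.

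## I. Introduction

We study how the cost of anytime planning grows with the density of the roadmap. Hou et al. [1] divide lazy search between a *proposer*, which names a path, and a *validator*, which checks it. Their proposer, PSMP, returns the shortest path in a world drawn from the posterior. Their validator, FailFast, checks the riskiest edge first. They measure performance by regret over the sequence of proposals.

Planning time, however, is spent on edge evaluations. Here there is a demanding baseline: LazySP with forward evaluation finishes after $O(n)$ of them [2]. Does PSMP meet this baseline when its prior is exactly right? If not, would a better validator help?

Both answers are negative, for a common reason:

> A search stays linear by settling the route into each vertex once. When the two ends of its proposals keep changing, it can pay for many routes through the same vertices.

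FailFast lets the ends change by postponing their evaluation. Posterior sampling can force them to change under any validator. Our contributions are as follows.

- PSMP with FailFast can evaluate a constant fraction of all vertex pairs before emitting its first path (Section IV-A).
- PSMP is superlinear with every validator, even one designed for the instance (Section IV-B).
- LazySP is polynomially superlinear with FailFast and with Bisection, contrary to the conjecture of [2] (Section IV-C).
- Linear bounds do hold for a hybrid validator with LazySP, and for the number of wrong proposals of PSMP when whole paths are evaluated (Section IV-D).

## II. Related Work

### A. Edge Selectors in Lazy Search

Dellin and Srinivasa [3] introduced LazySP and compared rules for choosing an edge of the candidate path. They observed that Bisection reuses little of its work. Mandalika et al. [4] proved that FailFast is optimal for invalidating one path with independent edges. Hou et al. [1] note that it disregards overlap between paths, but do not quantify the loss. Selectors that account for overlap can be learned [5].

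The closest work is by Haghtalab et al. [2], on unweighted multigraphs whose edges are free with probability $p$. They prove that LazySP makes $O((n+\log(1/\delta))/p)$ evaluations with probability $1-\delta$, provided its selector never checks an edge within a component of verified edges. They conjecture the same bound for every selector when ties favor paths with more verified edges, and name Bisection as an unresolved case. We know of no earlier resolution.

### B. Posterior Sampling

The regret bound in [1] adapts the analysis of Osband et al. [6], in which the whole executed path is observed. We borrow from that analysis the observation that the true and sampled worlds are identically distributed given the history. Sellke and Valiant [7] show that Thompson sampling with independent arms makes at most twice the expected mistakes of any policy. Our lower bounds concern overlapping paths and count individual evaluations.

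### C. Graphs with Many Disjoint Shortest Paths

Two of our constructions route straight lines through a layered grid and use convexity to make them shortest. This device comes from Behrend [8] and Ruzsa and Szemerédi [9], and was developed for path problems by Hesse [10] and Coppersmith and Elkin [11]. What we add are mechanisms that force an adaptive planner to visit the families of lines one after another.

## III. Laziness of Path Search

Let $G$ be a simple undirected graph with $n$ vertices, known positive weights, a start $v_s$ and a goal $v_g$. In the world $\phi$, each edge $e$ is independently free with known probability $p_e\ge p$, and otherwise blocked. We treat $p>0$ as a constant. An edge with $p_e=1$ is *sure*. Our lower bounds never count evaluations of sure edges.

A path or subpath is *touched* once one of its edges is evaluated, *refuted* once one is found blocked, and *verified* once all are found free.

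In each *round*, the proposer names a start–goal path.

- **LazySP** names a shortest unrefuted path, and stops once such a path is verified.
- **PSMP** draws $\phi'$ from the posterior given the history $\psi$ and names a shortest free path of $\phi'$, if there is one.

A validator evaluates edges of this path, at least until the path is refuted or verified. Verified paths are emitted, and no edge is evaluated twice. A validator may use randomness, unlimited computation, the prior, the history and the samples. Neither it nor the tie-breaking rule sees unevaluated edges of $\phi$.

Among the unevaluated edges of the path, **Forward** picks the first, **FailFast** picks one with least $p_e$, and **Bisection** picks one furthest along the path from any evaluated edge. These three stop at the first collision. **Full** evaluates the entire path.

We call a planner *lazy* if it makes $O(n)$ evaluations in expectation on every instance. For upper bounds, we break ties by a fixed perturbation that makes all path lengths distinct. The next lemma is the argument of [2] in this setting.

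**Lemma 1.** *LazySP makes at most $(n-1)/p$ Forward evaluations in expectation, even if other evaluations are interleaved with them.*

*Proof.* If Forward finds an edge $(u,v)$ free, it completes the verification of the shortest unrefuted path to $v$. Every later proposal through $v$ uses this prefix. So this happens at most once for each $v\ne v_s$. Each evaluation finds a free edge with conditional probability at least $p$. ∎

For the PSMP lower bounds, it is convenient to use directed acyclic graphs (DAGs) with signed weights.

**Lemma 2.** *Given a DAG with real weights $w$, its underlying undirected graph has positive weights under which the directed start–goal paths keep their order and are shorter than all other simple start–goal paths.*

*Proof.* Take a topological numbering $f$ and $B>\sum_e|w(e)|$. Give arc $uv$ the weight $w(uv)+B(f(v)-f(u))$. Every directed path gains $B(f(v_g)-f(v_s))$. A path that reverses an arc gains at least $2B$ more. ∎

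Each of our DAGs contains a sure start–goal path, so PSMP proposes only directed paths in it.

## IV. Which Proposers and Validators Are Lazy?

**Table I.** Worst-case expected number of evaluations on $n$ vertices.

| Proposer | Validator | Evaluations | Source |
|---|---|---|---|
| LazySP | Forward | $O(n)$ | [2] |
| PSMP | FailFast | $\Theta(n^2)$ | Theorem 1 |
| PSMP | any | $\Omega(n\log n/\log\log n)$ | Theorem 2 |
| LazySP | FailFast or Bisection | $n^{2-o(1)}$ | Theorem 3 |

### A. Posterior Sampling with FailFast

The trivial bound of $\binom n2$ evaluations has the right order, even for the time to the first solution.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some $n$-vertex instance with $p_e\ge1/3$ has the following property. With probability at least $1-\delta$, each of the first $cn^2$ rounds of PSMP with FailFast ends in a collision.*

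*Proof.* Fix a number of rounds $T$. Set $C=180/\delta$ and $J=\lceil\log_{5/4}(2T/\delta)\rceil$. For $j\le J$, let $W_j\ge2$ be the least power of two with
$$W_j^2\ge CT(9/10)^{j-1}.$$

We join $J$ gadgets in series. Gadget $j$ begins with a complete binary out-tree with $W_j$ leaves. An internal vertex at depth $i$ has one outgoing arc of probability $1/2$ and weight $0$, and one sure arc of weight $2^{-i}$. The lightest free route to a leaf takes the first arc whenever it is free, so its leaf is uniformly distributed.

The gadget ends with a mirror-image in-tree. All $W_j^2$ *middle arcs* from the first set of leaves to the second are present. They have weight $0$ and probability $p_j$, where
$$1/3\le p_1<\dots<p_J<1/2.$$
A sure arc of weight $5$ joins the two roots. The graph has $O(\sum_jW_j)=O(\sqrt{T/\delta})$ vertices.

Call a round *regular* if all earlier rounds ended at blocked middle arcs and, in every gadget, less than a tenth of the middle arcs have been evaluated. FailFast checks middle arcs first, in gadget order. Hence no tree arc has been evaluated before a regular round.

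In such a round, the sample's two lightest leaves in gadget $j$ form a uniform pair. The arc between them is unevaluated with probability at least $9/10$. If it is, then it is free in the sample and blocked in the true world with probability $p_j(1-p_j)\ge2/9$. So the proposal uses a blocked middle arc of gadget $j$ with probability at least $1/5$. Given the history, these events are independent across gadgets.

Consider the regular rounds among the first $T$. The probability that one of them fails to end at a blocked middle arc is at most $T(4/5)^J\le\delta/2$. In expectation, they evaluate at most $T(4/5)^{j-1}$ middle arcs of gadget $j$. By Markov's inequality, they evaluate a tenth of the middle arcs of some gadget with probability at most
$$\sum_{j\ge1}\frac{10}{C}\left(\frac89\right)^{j-1}=\frac\delta2.$$
If neither event occurs, induction shows that all $T$ rounds are regular and end in collisions. Take $T=\Theta(\delta n^2)$ and pad with isolated vertices. ∎

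On the same instance, LazySP with Forward certifies the shortest path within $3n$ expected evaluations.

### B. Posterior Sampling with Any Validator

Theorem 1 exploits a poor evaluation order. The next result shows that the proposer is itself an obstacle.

**Theorem 2.** *There is $c>0$ such that, for all large $n$, some $n$-vertex instance with $p_e\ge1/2$ has the following property. For every validator, with probability at least $2/3$, PSMP evaluates at least*
$$c\,n\,\frac{\log n}{\log\log n}$$
*edges before it emits a shortest feasible path.*

The proof is in Appendix A. The instance has about $\log n/\log\log n$ successively better entrances to a central region, and matching exits. Each entrance–exit pair selects its own family of routes across the region. The pairs are discovered on widely separated time scales. While a pair is current, PSMP repeatedly proposes paths that can be refuted only inside that pair's family. Each family then costs $\Omega(n)$ evaluations.

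### C. Optimism with FailFast or Bisection

Replacing PSMP by LazySP does not make FailFast lazy.

**Theorem 3.** *Fix $0<p<p'<1$. For all large $n$, each statement below holds on some simple $n$-vertex graph with unit weights. LazySP may break ties in any way, and may replan after every round or after every evaluation.*

*(a) For suitable $p_e\in[p,p']$, FailFast makes $n^{2-o(1)}$ evaluations with probability $1-o(1)$. With all $p_e=p$, so does a validator that follows a fixed priority order on edges.*

*(b) With all $p_e=p$, Bisection makes at least $n^{3/2-o(1)}$ evaluations in expectation.*

*If weights are allowed, the bound in (b) becomes $n^{2-o(1)}$.*

The proof is in Appendix B. Part (a) disproves the conjecture of [2] in its original model, with the largest possible exponent. The conjectured tail bound would imply a linear expectation, so part (b) also disproves it for the selector singled out there.

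### D. Guarantees That Remain

**Theorem 4.** *On every instance:*

*(a) Suppose each round alternates Forward and FailFast evaluations, starting with Forward and stopping at the first collision. Then LazySP makes at most $2(n-1)/p$ evaluations in expectation.*

*(b) Over an infinite horizon, PSMP with Full has at most $2(n-1)/p$ expected rounds whose proposal differs from the true optimum.*

*Proof.* In (a), at least half the evaluations are Forward evaluations, so Lemma 1 applies.

For (b), regard "no path" as a proposal of infinite length. Given the history, $\phi$ and $\phi'$ are independent and identically distributed. The proposal is therefore as likely to be longer than the true optimum as to be shorter.

Let $S(\phi)$ be the set of blocked edges that LazySP with Forward would find in $\phi$. It meets every path shorter than the optimum. Each such proposal of PSMP contains an edge of $S(\phi)$. That edge is unevaluated, since it is free in the sample, and Full evaluates it. So at most $|S(\phi)|$ proposals are too short. Lemma 1 gives $\mathbb E|S(\phi)|\le(n-1)/p$. ∎

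Full supplies the feedback assumed in the regret proof of [1]. If one round incurs regret at most $\Delta$, part (b) bounds the Bayesian regret by $2\Delta(n-1)/p$ for our priors, with no dependence on the number of rounds or edges.

The proposals in Theorem 1 have $O(\log^2 n)$ edges. On that instance, PSMP with Full therefore finds the optimum in $O(n\log^2n)$ expected evaluations. Stopping at the first collision makes it slower by a nearly linear factor.

## V. Discussion and Future Work

A validator that is optimal for each path can give the worst possible order of growth for the search as a whole. For LazySP, alternating with Forward removes the problem. For PSMP, a linear guarantee requires changing the proposer or leaving the framework. One option is to share evaluations equally with a separate run of LazySP with Forward, and stop when that run finishes. This slows PSMP by a factor of two and uses $O(n/p)$ expected evaluations. It escapes Theorem 2 by checking edges off the sampled path.

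We have not determined the cost of PSMP with the best validator. In particular, we do not know whether $n\operatorname{polylog}n$ is attainable. The exponent for Bisection on unweighted graphs also remains open between $3/2$ and $2$. Finally, our instances are worst-case constructions. We have not measured these effects on roadmaps sampled from robot configuration spaces.

## References

[1] B. Hou, S. Choudhury, G. Lee, A. Mandalika, and S. S. Srinivasa. Posterior sampling for anytime motion planning on graphs with expensive-to-evaluate edges. arXiv:2002.11853, 2020.

[2] N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman, and S. S. Srinivasa. The provable virtue of laziness in motion planning. *ICAPS*, 2018. arXiv:1710.04101.

[3] C. M. Dellin and S. S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *ICAPS*, 2016.

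[4] A. Mandalika, S. Choudhury, O. Salzman, and S. S. Srinivasa. Generalized lazy search for robot motion planning: Interleaving search and edge evaluation via event-based toggles. *ICAPS*, 2019.

[5] M. Bhardwaj, S. Choudhury, B. Boots, and S. S. Srinivasa. Leveraging experience in lazy search. *RSS*, 2019.

[6] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

[7] M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[8] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[9] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[10] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

[11] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*, 2006.

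## Appendix

Notation is local to each proof. We write $[m]=\{1,\dots,m\}$, and $\log$ has base two.

### A. Proof of Theorem 2

**1) Parameters.** For a large integer $W$, set
$$\omega=\lceil\log W\rceil^3,\qquad N=\left\lfloor\frac{\log W}{8\log\omega}\right\rfloor,\qquad r=\frac1{8N},$$
$$R=\left\lceil\tfrac54\log W\right\rceil,\qquad \kappa=\left\lfloor\frac{W}{NR}\right\rfloor,\qquad k=R\kappa,$$
$$M_j=\lceil W^{3/2}\rceil\,\omega^{2j},\qquad T_j=\omega M_j.$$
Then $N=\Theta(\log W/\log\log W)$, $kN\le W$ and $M_N=O(W^{7/4})$.

**2) The graph.** Put $a_0=v_s$ and $c_0=v_g$. For $j\in[N]$, place one *bundle* of index $j$ from $a_{j-1}$ to $a_j$, and another from $c_j$ to $c_{j-1}$. Each consists of $M_j$ internally disjoint *chains* of distinct total weights.

A chain is free with probability $\rho_j$, where $(1-\rho_j)^{M_j}=r$. Thus
$$1/M_j\le\rho_j\le\ln(8N)/M_j.$$
We realize it with $\lceil\log M_j\rceil$ arcs of equal probability, which is at least $1/2$.

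The central region has vertex set $\{0,\dots,k\}\times[2W]$. For $j\in[N]$ and $x\in[W]$, a *lane of direction $j$* visits
$$(0,x),\ (1,x+j),\ \dots,\ (k,x+kj).$$
Its $k$ *fast arcs* have probability $2^{-1/\kappa}$ and weight $\Gamma j^2$, where $\Gamma=R+1$. Distinct lanes share no arcs.

Divide each lane into $R$ *blocks* of $\kappa$ consecutive arcs. A block is *blocked* if one of its arcs is, which happens with probability $1/2$. Span each block with a sure *slow arc* of weight $\kappa\Gamma j^2+1$.

For every lane of direction $j$, from $(0,x)$ to $(k,z)$, add two sure arcs:

- $a_j\to(0,x)$, of weight $2\Gamma jx-jQ$;
- $(k,z)\to c_j$, of weight $\Gamma kj^2-2\Gamma jz-jQ$.

Here $Q$ exceeds twice the sum of the absolute values of all weights computed with $Q=0$. Finally, add a sure arc $v_s\to v_g$ of weight $0$ and apply Lemma 2. The number of vertices is
$$n=2W(k+1)+O(W^{7/4}\log W)=\Theta(kW)=\Theta(W^2/N).$$

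**3) Shortest paths.** Consider a route from $a_j$ across the region directly to $c_j$. Let $u_1,\dots,u_k$ be its steps in the second coordinate, counting a slow arc as $\kappa$ equal steps. Its weight is
$$-2jQ+\Gamma\sum_{i=1}^k(u_i-j)^2+\#\{\text{slow arcs used}\}.\tag{1}$$

Say that a world has *type $j$* if all $2j$ bundles of index at most $j$ contain a free chain, and no bundle of index $j+1$ does. By the choice of $Q$, a shortest path in such a world enters the region from $a_j$ and leaves it for $c_j$. It uses the lightest free chain in each of the $2j$ bundles.

Since $\Gamma>R$, equation (1) shows that it follows a lane of direction $j$ with the fewest blocked blocks. It uses slow arcs on exactly those blocks.

**4) Every direction is explored.** Fix a validator and $j<N$. Define four events:

- $A$: all bundles of index at most $j$ contain a free chain.
- $Z$: no chain of index $j+1$ touched in the first $T_j$ rounds is free.
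- $B$: every lane of direction $j$ has at least $R/50$ blocked blocks.
- $U$: fewer than $RW/100$ blocks of direction $j$ are refuted in the first $T_j$ rounds.

A round touches at most one chain in each bundle. Just before it is first touched, a chain of index $j+1$ is free with conditional probability $\rho_{j+1}$. Hence
$$P(Z^c)\le2T_j\rho_{j+1}\le2\ln(8N)/\omega.\tag{2}$$
The binary entropy of $1/50$ is below $0.15$, so the binomial tail bound gives
$$P(B^c)\le W2^{-0.85R}\le W^{-1/16}.\tag{3}$$
We claim that
$$P(A\cap Z\cap B\cap U)=O(N^2/\omega).\tag{4}$$

Condition on the history $\psi$ before a round $t\le T_j$. The worlds $\phi$ and $\phi'$ are then independent and have the same product law. Define two properties of a world:

- $K_t$: it satisfies $A$, and the lightest free chain in each of these $2j$ bundles is already verified.
- $Z_t$: no chain of index $j+1$ touched so far is free in it.

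Let $U_t$ be the event, determined by $\psi$, that fewer than $RW/100$ blocks of direction $j$ have been refuted so far. Untouched chains retain their prior, so
$$P(\phi'\text{ has no free chain of index }j+1\mid\psi)\ge r^2P(Z_t\mid\psi).\tag{5}$$
We now count two kinds of rounds.

Call the round *open* if $\phi'$ has type $j$ but fails $K_t$. By (5) and independence between bundles,
$$P(\text{open}\mid\psi)\ge r^2P\big((A\setminus K_t)\cap Z_t\mid\psi\big).\tag{6}$$
The proposal in an open round contains an unverified chain. If the proposal is verified, so is that chain. Otherwise, the round newly refutes a chain of index at most $j$ or a block of direction $j$. There are therefore at most $2\sum_{i\le j}M_i+RW$ open rounds.

Call the round *forced* if all of the following hold:

- $\phi'$ has type $j$ and satisfies $K_t$;
- some lane of direction $j$ has fewer than $R/50$ blocked blocks in $\phi'$;
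- $\phi$ satisfies $B$.

The proposal then uses fewer than $R/50$ slow arcs, so it is infeasible in $\phi$. Its chains are already verified. The validator must therefore refute a new block of direction $j$, and there are at most $RW$ forced rounds.

On $U_t$, more than $W/2$ lanes of direction $j$ have fewer than $R/50$ refuted blocks. An unrefuted block is free in $\phi'$ with probability at least $1/2$. So each of these lanes, independently, has all its unrefuted blocks free in $\phi'$ with probability at least $2^{-R}$. The second condition thus holds with probability at least
$$1-(1-2^{-R})^{W/2}\ge W2^{-R}/4=:\gamma.$$
Using (5), independence between bundles and lanes, and independence of the two worlds, we obtain
$$P(\text{forced}\mid\psi)\ge r^2\gamma\,P(K_t\cap Z_t\cap B\cap U_t\mid\psi).\tag{7}$$

For the true world, $Z$ implies $Z_t$. Also, $U$ implies $U_t$. Split $A$ according to whether $K_t$ holds, take expectations in (6) and (7), and sum over $t\le T_j$. This gives
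$$T_j\,P(A\cap Z\cap B\cap U)\le\frac1{r^2}\left(2\sum_{i\le j}M_i+RW+\frac{RW}{\gamma}\right).$$
Since $RW/\gamma=O(W^{5/4}\log W)$, the bracket is $O(M_j)$. Dividing by $T_j=\omega M_j$ proves (4).

**5) Counting evaluations.** With probability at least $1-2Nr=3/4$, every bundle contains a free chain. The bounds (2)–(4), summed over $j<N$, are $o(1)$ because $N^3=o(\omega)$. So with probability at least $3/4-o(1)$, the true world has type $N$ and both of the following hold after $T_{N-1}$ rounds:

- At least $F=(N-1)RW/100$ fast arcs have been found blocked.
- No free chain of index $N$ has been touched, so no shortest path has been emitted.

Given the past, an evaluation of a fast arc finds a collision with probability $1-2^{-1/\kappa}\le1/\kappa$. By Markov's inequality, the first $\lfloor\kappa F/20\rfloor$ such evaluations find $F$ collisions with probability at most $1/20$.

For large $W$, then, with probability at least $2/3$ no shortest path is emitted before
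$$\frac{\kappa F}{20}=\frac{(N-1)kW}{2000}=\Omega\!\left(n\,\frac{\log n}{\log\log n}\right)$$
evaluations. Consecutive values of $W$ give sizes within a constant factor, so padding covers all large $n$. ∎

### B. Proof of Theorem 3

**1) The core.** For a large integer $D$, let $K=2^D$ and $N=\lceil K^{D-2}/D\rceil$. Inner products of vectors in $[K]^D$ take at most $DK^2$ values. By pigeonhole, there are distinct $u_1,\dots,u_N\in[K]^D$ of equal norm. For each $i$ there is also a set $X_i\subseteq[K]^D$ of size $N$ on which $\langle\cdot,u_i\rangle$ is constant.

Choose an even $h=\Theta(\log N)$ with
$$(p')^h\le N^{-3},\qquad (1-p^2)^h\le N^{-3}.$$
Put $\ell=4h^2+1$ and $k=\ell-2$. For $i\in[N]$ and $x\in X_i$, a *lane of index $i$* is the $\ell$-edge path
$$a_i,\ (0,x),\ (1,x+u_i),\ \dots,\ (k,x+ku_i),\ c_i.$$
The *core* is the union of these $N^2$ edge-disjoint lanes. Since $\log N=(1-o(1))D^2$, its number of vertices is at most
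$$2N+(k+1)^{D+1}K^D=N^{1+o(1)}.$$

The core is layered, so an $a_i$–$c_{i'}$ path in it has length $\ell$ or at least $\ell+2$. If $i=i'$, every path of length $\ell$ is a lane of index $i$. Indeed, its $k$ steps sum to $x'+ku_i-x$ for some $x,x'\in X_i$. Their inner products with $u_i$ therefore sum to $k\|u_i\|^2$. All steps have norm $\|u_i\|$, so each equals $u_i$.

**2) The frame.** A *link* consists of $h$ internally disjoint two-edge paths with common ends. A *cable* of even length $L$ consists of $L/2$ links in series. Add the following:

- Two backbones $v_s=s_1,\dots,s_N$ and $v_g=g_1,\dots,g_N$, with a cable of length $4$ between consecutive vertices.
- For each $i$, a *left gate* from $s_i$ to a new vertex $a_i'$, and a *right gate* from a new vertex $c_i'$ to $g_i$. Each gate is a path of $h$ edges.
- For each $i$, *connectors* from $a_i'$ to $a_i$ and from $c_i$ to $c_i'$. Each is a cable of length $\Lambda$, chosen below.

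Put $m=\ell+2\Lambda$, which is odd. A *principal path of index $i$* runs through the two gates, the two connectors and one lane of index $i$. Its length is
$$L_i=8(i-1)+2h+m.$$

Each part of the proof adds further cables, for a total of $N^{1+o(1)}$ links. By a union bound, the following *good event* has probability $1-o(1)$:

- Every link contains a free two-edge path.
- Every gate contains a blocked edge.
- No lane receives $h$ evaluations without a collision.

On this event, every cable always has an unrefuted route, and no path containing a gate can be verified.

Say that the search *reaches phase $i$* if, at some time, all gates of smaller index are refuted while all lanes and gates of index at least $i$ are untouched. It starts in phase $1$.

**3) Part (a).** Take $\Lambda=2$. Add a cable $P_i$ of length $m+1$ from $a_i'$ to $c_i'$. For $i<N$, add a cable $Q_i$ of length $m-1$ from $a_{i+1}'$ to $c_i'$. Order the edges by the priority
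$$\text{lanes},\ \text{left gate }1,\ \text{right gate }1,\ \text{left gate }2,\ \text{right gate }2,\ \dots,\ \text{cables}.$$
FailFast follows this order if the probabilities increase along it within $[p,p']$. The argument uses only the order and the good event, so it also covers the uniform prior.

Suppose the gates of index less than $i$ are refuted. An unrefuted path first leaves the start backbone through a left gate $i'\ge i$. It last enters the goal backbone through a right gate $i''\ge i$. If its portion from $a_{i'}'$ to $c_{i''}'$ has length $d$, its total length is
$$L_i+4(i'+i''-2i)+(d-m).\tag{8}$$

Split this portion at the primed vertices. Every piece has length at least $4$. Some piece goes from an $a'$ vertex to a $c'$ vertex and has length at least $m-1$. So $d\ge m+3$ if there are several pieces. A single piece follows a cable $P$, follows a cable $Q$, or crosses the core.

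Equation (8) and the properties of the core now give two conclusions:

- An unrefuted path of length at most $L_i+1$ is a principal path of index $i$, of length $L_i$, or passes through $P_i$ and both gates $i$, with length $L_i+1$.
- If $i<N$ and left gate $i$ is refuted, every unrefuted path has length at least $L_i+3$. Equality holds exactly for the paths through left gate $i+1$, cable $Q_i$ and right gate $i$.

Consider phase $i$ on the good event. LazySP first proposes principal paths. The validator evaluates only their lane edges, until all $N$ lanes of index $i$ are refuted. LazySP then proposes paths through $P_i$, and the validator refutes left gate $i$. For $i<N$, it next proposes paths through $Q_i$, and the validator refutes right gate $i$ without touching left gate $i+1$. The search has reached phase $i+1$.

By induction, all $N^2$ lanes are touched. The graph has $N^{1+o(1)}$ vertices, which gives the bound in (a).

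**4) Part (b).** Omit the cables $P_i$ and $Q_i$, and keep only the indices $i\le M$, for some $M\le N$. Take the least even $\Lambda$ with $2\Lambda>8M+2h+\ell$, so that $L_M+1<4\Lambda$.

For each $i$, add two *bypass* cables of length $h+m+1$, one from $a_i'$ to $g_i$ and one from $s_i$ to $c_i'$. A *bypass path of index $i$* uses the backbones, one gate of index $i$, and the bypass attached to that gate's primed end. Its length is $L_i+1$.

Call each backbone, together with its gates, a *side*. Every excursion outside the two sides uses a bypass or two connectors, and so has length at least $2\Lambda$. A start–goal path shorter than $4\Lambda$ therefore makes exactly one excursion. It follows that, once the gates of index less than $i$ are refuted, every unrefuted path of length at most $L_i+1$ is a principal or bypass path of index $i$.

On the good event, phase $i$ thus has two stages. LazySP first proposes principal paths, until all lanes of index $i$ or one of their gates are refuted. It then proposes bypass paths until both gates are refuted. No lane or gate of larger index is touched, so every phase is reached.

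During the first stage, the proposed lane has fewer than $h$ evaluated edges. As $\ell=4h^2+1$, it contains $4h-1$ consecutive unevaluated edges. The middle one is at distance at least $2h$ from every evaluated edge of the path, and from both ends. By contrast, every edge of a touched gate is within distance $h-1$ of an evaluated edge. Bisection therefore evaluates at most one edge of each gate during this stage.

With probability at least $p^2$, neither gate of index $i$ is refuted by its first evaluation. If this and the good event both hold, the first stage continues until all $N$ lanes are refuted. The expected number of evaluations is therefore at least
$$(p^2-o(1))MN.$$

For unit weights, take $M=\lfloor\sqrt N\rfloor$. The cables have $O(M(M+h^2)h)=N^{1+o(1)}$ vertices, which gives $n^{3/2-o(1)}$ evaluations. If weights are allowed, replace each cable by a single link of the same length and take $M=N$. This gives $n^{2-o(1)}$ evaluations.

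In both parts, the values of $\log N$ for consecutive $D$ have ratio tending to one. Padding with isolated vertices extends the bounds to all large $n$. ∎
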